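# MAXIMUM LIKELIHOOD ESTIMATES UNDER K-ALLELE MODELS WITH SELECTION HAVE POWER LAW TAILS AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Buzbas and Joyce showed that the stationary likelihood of a Wright–Fisher $k$-allele model with selection is unbounded at some point of data space. We determine the size of the resulting instability for the general selection matrix and any number $n$ of replicate populations. If $n<k$, the likelihood is unbounded at every data point. If $n\ge k$, the maximum likelihood estimate exists almost surely, and the probability that it exceeds $t$ has exact order $t^{-\gamma}$, where $2\gamma$ is the smaller of $n-k+1$ and $n$ times the least mutation parameter. A factor $\log t$ appears exactly when these two numbers are equal. The same law holds for every estimate that comes within a fixed amount of the maximal log likelihood, including the posterior mean under a flat prior. When the mutation parameters are also unrestricted, the number of populations needed for an estimate to exist is $\max(k,3)$.

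**1. Introduction.** Some vocabulary from population genetics fixes the setting. A *locus* is a position in the genome, and its variants $A_1,\dots,A_k$, $k\ge2$, are *alleles*. A diploid individual carries a pair $A_iA_j$, its *genotype*, whose *fitness* measures its expected contribution to the next generation. Fitness differences leave a trace in the allele frequencies. For instance, a uniform advantage for individuals with two different alleles draws the frequencies toward equality. The statistical problem is to recover the fitnesses from that trace.

Let $\Delta$ be the simplex of frequency vectors $\mathbf x=(x_1,\dots,x_k)'$. The Wright–Fisher diffusion with parent independent mutation has stationary density [Wright (1949), Ewens (2004)]

$$
f(\mathbf x|\boldsymbol\theta,\Sigma)=\frac{e^{-\mathbf x'\Sigma\mathbf x}}{Z_{\boldsymbol\theta}(\Sigma)}\,f_{\rm Neut}(\mathbf x|\boldsymbol\theta),\qquad Z_{\boldsymbol\theta}(\Sigma)=E_{\rm Neut}\big(e^{-\mathbf x'\Sigma\mathbf x}\big).\tag{1}
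$$

Here $f_{\rm Neut}$ is the Dirichlet density with mutation parameters $\theta_i>0$, and $\Sigma=(\sigma_{ij})$ is the symmetric matrix of scaled selection parameters. Adding a multiple of $\mathbf{11}'$ to $\Sigma$ leaves (1) unchanged, so we identify matrices that differ in this way. The strength of selection is measured by

$$
|\Sigma|=\max_{i,j}\sigma_{ij}-\min_{i,j}\sigma_{ij},
$$

the largest scaled fitness difference between two genotypes.

Likelihood methods for (1) were developed by Donnelly, Nordborg and Joyce (2001). The main theorem of Buzbas and Joyce (2009) states that, for one population, there is a frequency vector at which the likelihood is unbounded in $\Sigma$, whatever the value of $\boldsymbol\theta$. They also observed in simulations that the maximum likelihood estimate (MLE) has a heavy tail. Later work treats interacting loci [Buzbas, Joyce and Rosenberg (2011)], long observed trajectories [Sant et al. (2020)] and score matching for interaction models on the simplex [Yu, Drton and Shojaie (2021)]. We know of no earlier determination of the tail of the MLE under (1).

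Whether the MLE exists can be decided from classical results. In a regular minimal exponential family, a maximizer exists, and is then unique, exactly when the average sufficient statistic is interior to its convex support [Barndorff-Nielsen (1978); Brown (1986), Theorem 5.5]. For (1), this support is a section of the cone of completely positive matrices, whose interior was described by Dür and Still (2008) and Dickinson (2010). These results do not say how large the MLE is, or how often it is large.

Section 2 answers both questions. Section 3 considers unknown mutation parameters and Bayesian estimates. Section 4 returns to the two data sets of Buzbas and Joyce, and Section 5 discusses the scope of the results. The longer proofs are in the appendices.

**2. The tail of the MLE.** Let $\mathbf x_1,\dots,\mathbf x_n$ be the frequency vectors of independent populations, each with density (1) at the true parameters $(\boldsymbol\theta,\Sigma^*)$. They lie in the interior of $\Delta$ and form the columns of a $k\times n$ matrix $X=(x_{ij})$. If the mutation vector used in the analysis is $\boldsymbol\vartheta$, maximizing the likelihood in $\Sigma$ amounts to minimizing

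$$
\Psi_{\boldsymbol\vartheta}(\Sigma)=\sum_{j=1}^n\mathbf x_j'\Sigma\mathbf x_j+n\log Z_{\boldsymbol\vartheta}(\Sigma).
$$

Fix $K\ge0$ and a compact set $\Theta\subset(0,\infty)^k$. A statistic $\tilde\Sigma$ is a *near-maximizer* if almost surely

$$
\Psi_{\boldsymbol\vartheta}(\tilde\Sigma)\le\inf_\Sigma\Psi_{\boldsymbol\vartheta}(\Sigma)+K\tag{2}
$$

for some $\boldsymbol\vartheta\in\Theta$, which may depend on the data. The MLE with known mutation parameters is the case $K=0$, $\Theta=\{\boldsymbol\theta\}$. We write $g\asymp h$ when $g/h$ is bounded above and below by positive constants.

THEOREM 1. *Let $k\ge2$, and let the true parameters be arbitrary.*

a. *For every $\boldsymbol\vartheta$, the likelihood is unbounded in $\Sigma$ if $\operatorname{rank}X<k$, and has a unique maximizer if $\operatorname{rank}X=k$. Thus every data set is singular when $n<k$, and almost none is when $n\ge k$.*

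b. *Let $n\ge k$, and put*

$$
m=n-k+1,\qquad b=n\min_i\theta_i,\qquad \gamma=\tfrac12\min(m,b).
$$

*Every near-maximizer satisfies, for $t\ge2$,*

$$
P(|\tilde\Sigma|>t)\asymp\begin{cases}t^{-m/2},&m<b,\\ t^{-m/2}\log t,&m=b,\\ t^{-b/2},&m>b.\end{cases}\tag{3}
$$

*In particular, for $p>0$, $E|\tilde\Sigma|^p<\infty$ if and only if $p<\gamma$.*

Appendix A contains the proof. With $n=1$, part (a) contains the theorem of Buzbas and Joyce and shows that their singular point can be any interior point. Part (a) also follows from the classical results cited above, and the new content is part (b).

The two exponents have different sources. The populations may lie close to a common hyperplane, which gives $m/2$. Alternatively, one allele may be rare in all of them, which gives $b/2$. At $m=b$ all intermediate scales contribute equally and produce the logarithm. The main work is to show that no other configuration contributes more.

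Models with fewer parameters also have heavy tails, but they keep all the moments of the general model.

COROLLARY 1. *Let $n\ge k$ and let $\boldsymbol\theta$ be known. Restrict $\Sigma$ to any linear space that contains a matrix with $|\Sigma|\ne0$. The restricted MLE $\hat\Sigma$ exists almost surely. Moreover, $E|\hat\Sigma|^p$ is finite for $0<p<\gamma$ and infinite for all sufficiently large $p$.*

For symmetric overdominance, a direct calculation gives both tails.

COROLLARY 2. *Let $\Sigma=\sigma I$ with $\sigma\in\mathbb R$, and let $\theta_i=\theta/k$ be known. For every $n\ge1$ there are $C_\pm\in(0,\infty)$ such that, as $t\to\infty$,*

$$
P(\hat\sigma>t)\sim C_+t^{-n(k-1)/2},\qquad P(\hat\sigma<-t)\sim C_-t^{-n(k-1)\theta/k}.
$$

Both corollaries are proved in Appendix B.

**3. Other methods of estimation.**

3.1. *Estimates with unknown mutation parameters.* Theorem 1 already covers misspecified mutation parameters, and joint maximization with $\boldsymbol\vartheta$ in a compact set. In both cases the exponent is determined by the true $\boldsymbol\theta$. Removing the compactness restriction adds $k$ free parameters, yet it changes the number of populations needed only when $k=2$.

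THEOREM 2. *Consider the likelihood as a function of both $\boldsymbol\vartheta\in(0,\infty)^k$ and $\Sigma$. It is almost surely unbounded if $n<\max(k,3)$. It almost surely has a unique maximizer if $n\ge\max(k,3)$.*

The proof is in Appendix C.

3.2. *Estimates based on the posterior.* Buzbas and Joyce found posterior simulation to be stable for a fixed data set. Under repeated sampling, however, the posterior mean behaves like the MLE.

COROLLARY 3. *Let $n\ge k$, let $\boldsymbol\theta$ be known, and give $\Sigma$ a flat prior. The posterior is almost surely proper, and its mean satisfies* (3).

Indeed, the posterior density is proportional to $e^{-\Psi_{\boldsymbol\theta}}$. It is log-concave, and it decays exponentially by (4) and (5) below. A log-concave probability density on $\mathbb R^d$ is, at its mean, at least $e^{-d}$ times its supremum [Fradelizi (1997)]. The posterior mean therefore satisfies (2) with $K=k(k+1)/2-1$.

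**4. Examples.**

4.1. *Lyme disease data.* Buzbas and Joyce fitted symmetric overdominance to one population with $k=4$. They obtained $\hat\theta=4.8$ and a bootstrap standard error of $176.4$ for $\hat\sigma$. With $\theta$ held fixed, Corollary 2 gives a right tail of order $t^{-3/2}$, so the standard deviation of $\hat\sigma$ is infinite. For the general selection matrix at the same mutation parameters, $\gamma=(n-3)/2$. It takes four populations for the MLE to exist, six for a finite mean and eight for a finite variance.

4.2. *KIR data.* Here $k=8$ and $n=1$. Under symmetric overdominance with $\theta$ fixed, the right tail has order $t^{-7/2}$, so the fourth moment is infinite. For the general selection matrix, the variance is finite exactly when $n\ge12$ and $n\min_i\theta_i>4$.

**5. Discussion.** Replication removes the unboundedness of the likelihood once $n=k$, but it improves the tail only gradually. If some $\theta_i$ is at most $0.01$, the MLE has infinite variance even with 400 populations. Choosing another point of a likelihood ratio region with a fixed cutoff does not help, since (2) still holds.

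Buzbas and Joyce found the instability to be milder under homozygote advantage than under heterozygote advantage. Measured by tail exponents, this comparison depends on mutation. By Corollary 2, it holds when $\theta>k/2$ and is reversed when $\theta<k/2$.

We have not identified leading constants in (3), nor the tail of the unrestricted joint estimate in Theorem 2. As in the original study, the population frequencies are assumed to be observed exactly.

## APPENDIX A: PROOF OF THEOREM 1

The positive constants $c,C,N$ may change from line to line. They do not depend on the data, on $t$ or on $\boldsymbol\vartheta\in\Theta$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf e_i$ for coordinate vectors.

For a matrix $Y$ with no more rows than columns, let $s(Y)=\min_{\|\mathbf v\|=1}\|Y'\mathbf v\|$. For $Y\in(0,1]^{k\times n}$, let $Y_{-i}$ be $Y$ without row $i$, and define

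$$
\tau=\min_i s(Y_{-i}),\qquad \omega=\min\{\tau,\min_{i,j}y_{ij}\},\qquad \kappa=\prod_{i,j}y_{ij}^{1/n},
$$

$$
W=(s^{-2}+s^{-1}\kappa^{-1})\log(2/\omega).
$$

Note that $\tau\ge s$ and $\kappa\ge\omega^k$.

**A.1. Bounds for fixed data.** Suppose that $X$ has rank $k$, and drop the subscript $\boldsymbol\vartheta$. Put

$$
r_i=\sum_jx_{ij},\quad r=\min_ir_i,\quad D=\operatorname{diag}(r_i),\quad U=D^{-1}X,\quad V=\sqrt{\det XX'}\prod_ir_i^{\vartheta_i-1}.
$$

In this subsection $s,\tau,\omega,\kappa,W$ are evaluated at $U=(u_{ij})$ unless another argument is shown.

Call $\mathbf z\in\mathbb R^n$ *admissible* if $U\mathbf z\ge0$ and $\|\mathbf z\|_1\le3\,\mathbf 1'\mathbf z$. The points $X\mathbf z$ with $\mathbf z$ admissible and $\mathbf 1'\mathbf z=1$ form a compact subset of $\Delta$ that contains the convex hull $T$ of the data. Normalize $\Sigma$, by adding a multiple of $\mathbf{11}'$, so that $q(\mathbf x)=\mathbf x'\Sigma\mathbf x$ has minimum zero on this subset. Then $\min\sigma_{ij}\le0\le\max\sigma_{ij}$, so $\|\Sigma\|\asymp|\Sigma|$. Put

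$$
B=X'\Sigma X,\qquad Q=\operatorname{tr}B,\qquad H=\max_{j,l}|B_{jl}|.
$$

By homogeneity, $\mathbf z'B\mathbf z\ge0$ for every admissible $\mathbf z$.

The first lemma is a quantitative form of the interior criterion of Dür and Still (2008) and Dickinson (2010).

LEMMA 1. *We have $H\le CQ/\kappa$ and*

$$
|\Sigma|\le Cr^{-2}(s^{-2}+s^{-1}\kappa^{-1})\,Q.\tag{4}
$$

PROOF. The vectors $\mathbf e_j$ and $\mathbf e_j+\mathbf e_l$ are admissible, so $0\le B_{jj}\le Q$ and $B_{jl}\ge-Q$. Some column of $U$ has product of entries at least $\kappa$. Relabel so that it is the first column and its entries are nondecreasing. Then $\rho_1=u_{11}$ and $\rho_2=u_{21}$ satisfy $\rho_2^2\ge\rho_1\rho_2\ge\kappa$.

The vector $\mathbf e_1-\frac12\rho_1\mathbf e_l$ is admissible, which gives $|B_{1l}|\le CQ/\rho_1$. Given $j\ne l$, order them so that $u_{1j}\ge u_{1l}$. Then $\mathbf e_1+\rho_2(\mathbf e_j-\mathbf e_l)$ is admissible, and

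$$
0\le B_{11}+2\rho_2(B_{1j}-B_{1l})+\rho_2^2(B_{jj}+B_{ll}-2B_{jl}).
$$

Hence $B_{jl}\le CQ/\kappa$, which proves the first claim.

Let $A=D\Sigma D$, so that $B=U'AU$. For each $i$ there is $\boldsymbol\zeta$ with $U\boldsymbol\zeta=\mathbf e_i$ and $\|\boldsymbol\zeta\|\le1/s$. If $h=\varepsilon s$ with $0<\varepsilon\le1/(2\sqrt n)$, then $\mathbf e_j+h\boldsymbol\zeta$ is admissible. Therefore

$$
(AU)_{ij}\ge-\tfrac12(Q/h+h\|A\|).
$$

Since $U\mathbf 1=\mathbf 1$, we also have $\sum_i(AU)_{ij}=\sum_lB_{lj}\le nH$. These inequalities bound each entry of $AU$ on both sides, and so

$$
s\|A\|\le\|AU\|\le C(H+Q/h+h\|A\|).
$$

A small fixed $\varepsilon$ absorbs the last term and gives $\|A\|\le C(H/s+Q/s^2)$. Finally, $\|\Sigma\|\le r^{-2}\|A\|$. $\square$

LEMMA 2. *We have*

$$
\Psi(\Sigma)\ge Q/2+n\log V-C\log(2/\omega),\tag{5}
$$

$$
\inf\Psi\le n\log V+C\log(2/\omega).\tag{6}
$$

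PROOF. Let $X_0$ be a $k\times k$ submatrix of $X$ with largest absolute determinant. By the Cauchy–Binet formula, $|\det X_0|\ge c\sqrt{\det XX'}$. Hence $T$ has $(k-1)$-dimensional volume at least $c\sqrt{\det XX'}$.

Choose $\mathbf x^*=X\mathbf z^*$ with $\mathbf z^*$ admissible, $\mathbf 1'\mathbf z^*=1$ and $q(\mathbf x^*)=0$. Let $\eta=1/(1+H)$. On $(1-\eta)\mathbf x^*+\eta T$ we have $q\le7\eta H\le7$ and $\eta\omega r_i\le x_i\le3r_i$. Integrating over this set gives $Z(\Sigma)\ge cV(\eta\omega)^N$. Now $\Psi(\Sigma)=Q+n\log Z(\Sigma)$, and $H\le CQ\omega^{-k}$ by Lemma 1. Thus

$$
\Psi(\Sigma)\ge Q-C\log(2+Q)+n\log V-C\log(2/\omega),
$$

which implies (5).

For (6), take $\Sigma_0=(XX')^{-1}$, without normalizing it. Then $\sum_j\mathbf x_j'\Sigma_0\mathbf x_j=k$. Integrate over $\mathbf g=y\mathbf x$ with $1/2\le y\le1$, and then rescale by $D$. This gives

$$
\begin{aligned}
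Z(\Sigma_0)&\le C\int_{\mathbf g\ge0,\ \mathbf 1'\mathbf g\ge1/2}e^{-\mathbf g'\Sigma_0\mathbf g}\prod_ig_i^{\vartheta_i-1}\,d\mathbf g\\
&\le CV\,E\Big[\prod_i|\xi_i|^{\vartheta_i-1};\ \sum_ir_i\xi_i\ge\tfrac12\Big],
\end{aligned}
$$

where $\boldsymbol\xi$ is centered normal with covariance $UU'/2$.

Since $\sum_ir_i=n$, the event in the expectation forces $\xi_i\ge1/(2n)$ for some $i$. Choose $a\in(0,1)$ with $1-\vartheta_l\le a$ for all $l$ and all $\boldsymbol\vartheta\in\Theta$. When $\xi_i\ge1/(2n)$, the product is at most

$$
C(1+\|\boldsymbol\xi\|)^N\prod_{l\ne i}(1+|\xi_l|^{-a}).
$$

Because $\|U\|^2\le k$, the moments of $\|\boldsymbol\xi\|$ are bounded, and $(\xi_l)_{l\ne i}$ has density at most $C\tau^{-(k-1)}e^{-\|\mathbf y\|^2/k}$. Hölder's inequality, with an exponent in $(1,1/a)$ on the last product, gives $Z(\Sigma_0)\le CV\omega^{-(k-1)}$. This proves (6). $\square$

LEMMA 3. *Suppose that $\Sigma$ satisfies* (2). *Then $|\Sigma|\le Cr^{-2}W$. Moreover, for each $w>0$ there is $c_w>0$ such that*

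$$
\omega\ge w\ \text{ and }\ s(X)\le c_wr\quad\Longrightarrow\quad|\Sigma|\ge c_w\,s(X)^{-2}.\tag{7}
$$

PROOF. Lemma 2 gives $Q\le C\log(2/\omega)$, so the first claim follows from (4).

Let $\omega\ge w$, and allow constants to depend on $w$. Then $H\le C$. Since $n\log Z(\Sigma)\le\Psi(\Sigma)$, (6) also gives $Z(\Sigma)\le CV$.

We have $s(X_0)\le s(X)$. By Cramer's rule, some minor of $X_0$ of order $k-1$ has absolute value at least $c|\det X_0|/s(X)$. The corresponding columns are the vertices of a simplex $F\subset T$. They span a parallelepiped of volume

$$
(k-2)!\operatorname{vol}_{k-2}(F)\operatorname{dist}(0,\operatorname{aff}F),
$$

which is at least the absolute value of that minor. The distance here is at most one, so $\operatorname{vol}_{k-2}(F)\ge c\sqrt{\det XX'}/s(X)$.

Let $\boldsymbol\nu$ be a unit vector orthogonal to $\mathbf 1$ and to the directions of $F$. Put $h=\min(|\Sigma|^{-1/2},wr/2)$. The prism $F+[-h,h]\boldsymbol\nu$ lies in $\Delta$, and $wr_i/2\le x_i\le2r_i$ on it. For $\mathbf y\in F$ and $|a|\le h$,

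$$
q(\mathbf y+a\boldsymbol\nu)+q(\mathbf y-a\boldsymbol\nu)=2q(\mathbf y)+2a^2q(\boldsymbol\nu)\le C.
$$

Thus $q\le C$ on at least half of the prism, and $Z(\Sigma)\ge cVh/s(X)$. Comparing the two bounds on $Z(\Sigma)$ gives $h\le Cs(X)$. If $s(X)/r$ is small enough, this forces $h=|\Sigma|^{-1/2}$, and (7) follows. $\square$

**A.2. Nearly singular matrices.** The exponent $n-k+1$ is familiar for least singular values [Rudelson and Vershynin (2009)], and we borrow from that subject the reduction to the distance between one row and the span of the others. Here the densities may be unbounded, and a weighted estimate is needed. It uses minors on consecutive columns, a standard device for determinantal ideals [Bruns and Vetter (1988)].

For $1\le d\le n$ and $0<\varrho\le1$, let $\mathcal Y^d_\varrho$ consist of the matrices in $(0,1]^{d\times n}$ with an entry at least $\varrho$ in every row and, if $d=n$, in every column. Put $m_d=n-d+1$.

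LEMMA 4. *There is $\beta=\beta(d,n)>0$ such that*

$$
\int_{\mathcal Y^d_\varrho}s(Y)^{-p}\prod_{i,j}y_{ij}^{\alpha-1}\,dY<\infty\qquad\text{whenever }\ 0<p<\min\{m_d,(1+\beta)n\alpha\}.
$$

PROOF. If $d=1$, then $s\ge\varrho$, so let $d\ge2$. Let $\Pi^0$ equal $1/m_d$ on the band $0\le j-i<m_d$ and zero elsewhere. Let $\mathcal C$ be the convex hull of all matrices obtained by permuting the rows and columns of $\Pi^0$.

*Step 1.* We show that, for $0<p<m_d$ and $\Pi\in\mathcal C$,

$$
\int_{(0,1]^{d\times n}}s(Y)^{-p}\prod_{i,j}y_{ij}^{a_{ij}-1}\,dY<\infty\qquad\text{if all }a_{ij}>p\Pi_{ij}.\tag{8}
$$

By Hölder's inequality, the exponent arrays for which the integral is finite form a convex set. By symmetry, it therefore suffices to treat $\Pi=\Pi^0$.

For $(i,j)$ in the band, let $M_{ij}$ be the minor on rows $1,\dots,i$ and columns $j-i+1,\dots,j$. Put $M_{0j}=1$ and $\pi_{ij}=M_{ij}/M_{i-1,j-1}$, which is defined almost everywhere. Order the entries of $Y$ row by row. Then $\pi_{ij}$ equals $y_{ij}$ minus a function of earlier entries.

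The product of all the $\pi_{ij}$ telescopes to $\prod_{j=d}^nM_{dj}$, and each of these $m_d$ maximal minors has absolute value at most $Cs(Y)$. Hence

$$
s(Y)^{-p}\le C\prod_{\rm band}|\pi_{ij}|^{-p/m_d}.
$$

For $0<u<\min(1,a)$, the integral $\int_0^1|y-x|^{-u}y^{a-1}dy$ is bounded uniformly in $x\in\mathbb R$. Integrating the entries in reverse order proves (8).

*Step 2.* The average of all the permuted matrices is the constant matrix $J$ with entries $1/n$, which therefore lies in the relative interior of $\mathcal C$. Let $\mathcal E$ be the span of the differences of points of $\mathcal C$.

On rows $1,2$ and columns $1,m_d+1$, the matrix $\Pi^0$ is a positive multiple of the identity. The alternating sum over swaps of these rows and these columns shows that $(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_{m_d+1})'\in\mathcal E$. By symmetry, $\mathcal E$ contains every matrix with zero row and column sums.

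If $d<n$, the first two columns of $\Pi^0$ have different sums. Averaging over row permutations and swapping these columns gives $\mathbf 1(\mathbf e_1-\mathbf e_2)'\in\mathcal E$. In this case $\mathcal E$ contains every matrix with zero row sums.

*Step 3.* Split $\mathcal Y^d_\varrho$ according to the set $\mathcal L$ of positions where $y_{ij}\ge\varrho$. For $(i,j)\notin\mathcal L$, choose $(i,j_0)\in\mathcal L$ and, if $d=n$, also $(i_0,j)\in\mathcal L$. Consider

$$
-\mathbf e_i(\mathbf e_j-\mathbf e_{j_0})'\quad(d<n),\qquad-(\mathbf e_i-\mathbf e_{i_0})(\mathbf e_j-\mathbf e_{j_0})'\quad(d=n).
$$

This matrix belongs to $\mathcal E$, is negative at $(i,j)$ and is positive only on $\mathcal L$. Adding to $J$ a small positive multiple of the sum of these matrices gives $\Pi\in\mathcal C$ with $\Pi_{ij}\le1/((1+\beta)n)$ off $\mathcal L$. One $\beta>0$ serves for the finitely many sets $\mathcal L$.

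On $\mathcal L$ the entries are bounded below, so there we may replace $\alpha$ by $p+1$ at the cost of a constant. Now (8) applies. $\square$

Let $\mathcal Y_\varrho=\mathcal Y^k_\varrho$, and let $\lambda$ be the finite measure $\prod_{i,j}y_{ij}^{b/n-1}dY$ on $(0,1]^{k\times n}$.

LEMMA 5. *There is an exponent $\chi$, with $\chi=m$ if $b\ge m$ and $\chi>b$ if $b<m$, such that*

$$
\lambda\{Y\in\mathcal Y_\varrho:W(Y)>t\}\le Ct^{-\chi/2},\qquad t>0.
$$

PROOF. Apply Lemma 4 with $d=k$ and $d=k-1$, taking the smaller $\beta$. For every $\varrho$ and all $p>0$, $u\ge0$, we obtain

$$
\int_{\mathcal Y_\varrho}s^{-p}\kappa^{-u}\,d\lambda<\infty\quad\text{if }p<m\text{ and }\frac p{1+\beta}+u<b,\tag{9}
$$

$$
\int_{\mathcal Y_\varrho}\tau^{-p}\,d\lambda<\infty\quad\text{if }p<\min\{m+1,(1+\beta)b\}.\tag{10}
$$

Moments below refer to $\lambda$ on $\mathcal Y_\varrho$. By (10), $1/\omega$ has a finite moment of some positive order, so $L=\log(2/\omega)$ has all moments. By Hölder's inequality, multiplication by $L$ preserves the property of having a finite moment of some order greater than $\gamma$.

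Taking $p=u$ slightly above $\gamma$ in (9) shows that $s^{-1}\kappa^{-1}L$ has this property. If $b<m$, taking $u=0$ and $p$ slightly above $b$ shows the same for $s^{-2}L$. Markov's inequality then completes that case.

Suppose now that $b\ge m$. It remains to bound the tail of $s^{-2}L$. We claim that for some $\varepsilon>0$, every $\varrho$ and all $0<w\le2$,

$$
\lambda\{Y\in\mathcal Y_\varrho:\max(s,\omega)\le w\}\le Cw^{m+\varepsilon}.\tag{11}
$$

The part where $\tau\le w$ is covered by (10). On the rest some entry is at most $w$, so $\kappa\le w^{1/n}$. There we apply (9) with $u=\beta b/(1+\beta)$ and with $p<m$ so close to $m$ that $p+u/n>m$. This proves (11).

By (11), $s^{-2}1_{\{\omega\le s\}}$ has a finite moment of order greater than $m/2$. So does its product with $L$, which settles the region $\omega\le s$.

For the region $s<\omega$, let $w=2^{-l}$ with $l\ge1$, and let $0<h\le2w$. We show that

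$$
\lambda\{Y\in\mathcal Y_\varrho:s\le h,\ w<\omega\le2w\}\le Ch^mw^\varepsilon.\tag{12}
$$

Partition $(0,1]^{k\times n}$ into equal cubes with side comparable to $w$ and diameter at most $\varrho w/2$. The functions $s$ and $\omega$ are 1-Lipschitz. A cube meeting the set in (12) therefore lies in $\mathcal Y_{\varrho/2}\cap\{\max(s,\omega)\le3w\}$. On such a cube all entries are at least $w/2$, so the density of $\lambda$ varies by a bounded factor.

If $s\le h$, some row is within $\sqrt k\,h$ of the span of the others, a subspace of codimension at least $m$. By Fubini's theorem, $\{s\le h\}$ occupies a fraction at most $C(h/w)^m$ of each cube. Summing over the cubes and using (11) proves (12).

Finally, take $h=\min\{2w,(\log(2/w)/t)^{1/2}\}$ and sum (12) over $l$. The result is at most

$$
Ct^{-m/2}\sum_{l\ge1}(l+1)^{m/2}2^{-l\varepsilon}\le Ct^{-m/2}.\qquad\square
$$

**A.3. Completion of the proof.**

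PROOF OF PART A. If $\operatorname{rank}X<k$, choose $\mathbf v\ne0$ with $\mathbf v'X=0$. By dominated convergence,

$$
\Psi(t\mathbf{vv}')=n\log E_{\rm Neut}\,e^{-t(\mathbf v'\mathbf x)^2}\longrightarrow-\infty.
$$

If $\operatorname{rank}X=k$, then (4) and (5) show that $\Psi$ grows at least linearly in $|\Sigma|$. Its second derivative in a direction $A$ is $n\operatorname{Var}_\Sigma(\mathbf x'A\mathbf x)$, which is positive unless $|A|=0$. Hence it has a unique minimizer. For $n\ge k$, rank deficiency has probability zero. $\square$

PROOF OF PART B. The true density of $X$ is within constant factors of the neutral density, so we may calculate probabilities under neutrality.

Let $G$ have independent entries $G_{ij}\sim\operatorname{Gamma}(\theta_i,1)$. Dividing each column by its sum gives $X$, which is independent of the column sums. Dividing each row by its sum $R_i$ gives a matrix $\tilde U$. The variables $R_i\sim\operatorname{Gamma}(n\theta_i,1)$ and the rows of $\tilde U$ are all independent, and these rows have Dirichlet laws.

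Suppose that the column sums lie in a fixed compact subinterval of $(0,\infty)$. Then $r_i\asymp R_i$ and $s(X)\asymp s(G)$. Also, $U$ is obtained from $\tilde U$ by scaling rows and columns by factors bounded above and below. Thus $s,\omega,\kappa,W$ have comparable values at $U$ and $\tilde U$.

*Upper bound.* Conditioning all column sums to lie in $[1,2]$ leaves the law of $X$ unchanged. It also forces $\tilde U\in\mathcal Y_\varrho$ with $\varrho=1/(2kn)$. Since $P(\min_iR_i\le y)\le Cy^b$, independence gives

$$
P(r^{-2}W(U)>t)\le C\,E\big[\min\{1,W(\tilde U)/t\}^{b/2};\ \tilde U\in\mathcal Y_\varrho\big].
$$

Next, conditioning all $R_i$ to lie in $[1/2,1]$ leaves the law of $\tilde U$ unchanged. On that event $W(G)\asymp W(\tilde U)$, and $\tilde U\in\mathcal Y_\varrho$ implies $G\in\mathcal Y_{\varrho/2}$. The law of $G$ on $(0,1]^{k\times n}$ is at most $C\lambda$. Lemma 5 therefore gives

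$$
P(W(\tilde U)>y,\ \tilde U\in\mathcal Y_\varrho)\le C\min(1,y^{-\chi/2}).
$$

Consequently,

$$
P(r^{-2}W(U)>t)\le Ct^{-b/2}\int_0^ty^{b/2-1}\min(1,y^{-\chi/2})\,dy.\tag{13}
$$

In each of the three cases, the right side has the order stated in (3). Lemma 3 transfers this bound to $|\tilde\Sigma|$.

*Lower bound.* Relabel so that $\theta_1=\min_i\theta_i$. Let $\delta$ be the distance from the first row of $\tilde U$ to the span of the other rows. There are $w,h_0>0$ such that

$$
P(\omega(\tilde U)\ge w,\ \delta\le h)\ge ch^m,\qquad0<h\le h_0.\tag{14}
$$

To see this, choose $k-1$ linearly independent positive probability vectors as rows $2,\dots,k$, and take their average as row 1. Any $k-1$ rows of this matrix are independent. Hence both $\omega$ and the density of $\tilde U$ are bounded below near it.

Given rows $2,\dots,k$ near their chosen values, let row 1 range over the $h$-neighborhood of a small $(k-2)$-dimensional ball of fixed radius in their affine hull, centered at their average. Within the $(n-1)$-dimensional simplex, this neighborhood has volume at least $ch^m$. This proves (14).

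Now restrict to the event that $\omega(\tilde U)\ge w$, $R_1\le1$ and $R_2,\dots,R_k\in[1,2]$. The column sums then lie in $[w,2k]$. Thus $\omega(U)\ge c$, $r\asymp R_1$ and $s(X)\le Cs(G)\le CR_1\delta$. After decreasing $h_0$, (7) shows that

$$
\delta\le\min\{h_0,\ ct^{-1/2}/R_1\}\quad\Longrightarrow\quad|\tilde\Sigma|>t.
$$

By independence and (14),

$$
P(|\tilde\Sigma|>t)\ge c\int_0^1y^{b-1}\min\{1,t^{-1/2}/y\}^m\,dy.
$$

This also has the order stated in (3). The moment criterion follows by integrating the tail. $\square$

## APPENDIX B: PROOFS OF COROLLARIES 1 AND 2

PROOF OF COROLLARY 1. Existence follows from the growth of $\Psi$. Put $\Lambda=r^{-2}W(U)$, so that $\Lambda\ge c(rs)^{-2}$. We have $\Psi(\hat\Sigma)\le\Psi(0)=0$ and $V\ge s^k\prod_ir_i^{\theta_i}$. Hence (4) and (5) give $|\hat\Sigma|\le C\Lambda\log(2+\Lambda)$. By (13), all moments of order below $\gamma$ are finite.

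For the last assertion, choose $A$ in the model with $|A|\ne0$. Normalize it so that $q_A(\mathbf x)=\mathbf x'A\mathbf x$ has minimum zero on $\Delta$. The likelihood equation gives

$$
n^{-1}\sum_jq_A(\mathbf x_j)=E_{\hat\Sigma}\,q_A.
$$

For small $\rho$, every point of $\Delta$ is within $C\rho$ of a ball of radius $\rho$ in $\Delta$ on which all coordinates are at least $\rho$.

First take such a ball near a minimizer of $\mathbf x'\Sigma\mathbf x$ on $\Delta$, with $\rho=c/(1+|\Sigma|)$. The density (1) is at least $c\rho^N$ on it. The integral of $q_A$ over the ball is at least $c\rho^{k+1}$, by rescaling and the equivalence of norms on quadratic polynomials. Thus $E_\Sigma\,q_A\ge c(1+|\Sigma|)^{-N}$ for all $\Sigma$.

Next take such a ball near a zero of $q_A$, with any small $\rho$. All observations fall in it with probability at least a constant times a fixed power of $\rho$. On that event $E_{\hat\Sigma}\,q_A\le C\rho$, so $1+|\hat\Sigma|\ge c\rho^{-1/N}$. The tail of $|\hat\Sigma|$ is therefore bounded below by a power. $\square$

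PROOF OF COROLLARY 2. For the right tail, put $Y=\sum_ix_i^2-1/k$ and $\ell=(k-1)/2$. For the left tail, put $Y=1-\sum_ix_i^2$ and $\ell=(k-1)\theta/k$. In both cases, for each $\sigma$,

$$
P_\sigma(Y\le y)\sim c_\sigma y^\ell\quad\text{as }y\downarrow0,\qquad c_\sigma>0.
$$

In the first case this holds because $Y$ is the squared distance to the center of $\Delta$. In the second, $Y\sim2(1-x_i)$ near vertex $i$, and $1-x_i$ has the $\operatorname{Beta}(\ell,\theta/k)$ law under neutrality.

Integration by parts gives

$$
E_0e^{-tY}\sim c_0\Gamma(\ell+1)t^{-\ell},\qquad E_0Ye^{-tY}\sim c_0\ell\,\Gamma(\ell+1)t^{-\ell-1}.
$$

Hence $E_{\pm t}Y\sim\ell/t$, with the sign corresponding to the tail. This mean is strictly decreasing in $t$. By the likelihood equation, $\pm\hat\sigma>t$ exactly when $\sum_jY_j<nE_{\pm t}Y$.

For a distribution on $[0,\infty)$, the relation $P(Y\le y)\sim cy^\ell$ at zero is equivalent to $Ee^{-tY}\sim c\,\Gamma(\ell+1)t^{-\ell}$ at infinity [Feller (1971), Section XIII.5]. Applying this to the sum gives

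$$
P_\sigma(\pm\hat\sigma>t)\sim\frac{(c_\sigma\Gamma(\ell+1))^n}{\Gamma(n\ell+1)}\Big(\frac{n\ell}t\Big)^{n\ell}.\qquad\square
$$

## APPENDIX C: PROOF OF THEOREM 2

The case $n<k$ follows from Theorem 1(a). The joint model is a regular minimal exponential family, with sufficient statistics $\mathbf{xx}'$ (modulo its one affine constraint) and $\log x_i$. By the criterion in Section 1 and the supporting hyperplane theorem, the MLE fails to exist exactly when some nonconstant function

$$
F(\mathbf x)=\mathbf x'A\mathbf x-\sum_ia_i\log x_i
$$

is nonnegative on the interior of $\Delta$ and vanishes at every observation. Nonnegativity forces $\mathbf a\ge0$. If such an $F$ exists, the likelihood at $(\boldsymbol\theta+t\mathbf a,tA)$ is proportional to $(E_{\rm Neut}e^{-tF})^{-n}$, which tends to infinity.

The conditions that $F$ and its derivative along $\Delta$ vanish at $\mathbf x_j$ are equivalent to

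$$
2A\mathbf x_j=(a_i/x_{ij})_{i\le k}+\mathbf 1\sum_ia_i(2\log x_{ij}-1).\tag{15}
$$

Taking the inner product with $\mathbf x_l$ and using the symmetry of $A$ gives

$$
\sum_ia_i\,\phi(x_{il}/x_{ij})=0,\qquad\phi(y)=y-y^{-1}-2\log y.\tag{16}
$$

Suppose that $n\ge k\ge3$. Use the first $k$ observations, with indices taken modulo $k$, and put $\Phi_{ij}=\phi(x_{i,j+1}/x_{ij})$. The determinant of $\Phi$ is a real analytic function of the data on a connected domain.

To see that it is not identically zero, set $x_{ii}=\varepsilon^2$, set all remaining entries other than the $x_{i,i+1}$ equal to $\varepsilon$, and determine $x_{i,i+1}$ from the column sums. As $\varepsilon\to0$, we have $\Phi_{ii}\sim\varepsilon^{-2}$. Because $k\ge3$, the other entries of $\Phi$ are $O(\varepsilon^{-1})$.

Thus $\Phi$ is almost surely invertible, and (16) forces $\mathbf a=0$. Then (15) gives $AX=0$, so $A=0$ almost surely. No nonconstant $F$ exists.

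Suppose that $k=2$, and regard $F$ as a function of the first coordinate. Either $\mathbf a=0$ and $F$ is a nonzero polynomial of degree at most two, or $F^{(4)}>0$ on $(0,1)$. In neither case can $F$ have three distinct double zeros. The MLE therefore exists almost surely when $n\ge3$.

Finally, let $k=n=2$, with distinct observations. Since $\phi'(y)=(1-1/y)^2$ and $\phi(1)=0$, the two coefficients in (16) have opposite signs. Hence (16) has a solution with $a_1,a_2>0$. As $X$ is invertible, (15) defines a matrix $A$, and (16) makes it symmetric.

The resulting $F$ has double zeros at both observations and a positive fourth derivative. The remainder formula for Hermite interpolation gives $F\ge0$, so the likelihood is unbounded. $\square$
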